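\documentclass{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\LK}{\mathrm{LOOKUP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{\textbf{Deep Neural Networks as Quantum Ising Circuits,\\ with Classical Spin-Count Lower Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical Ising machine can run a shallow neural network in its spin averages, with one spin per neuron, but this correspondence breaks down for deep networks with smooth activations. This paper shows that a transverse field repairs it. Every feed-forward network with activation $t/\sqrt{1+t^2}$ is reproduced to any accuracy, with one qubit per neuron, by a transverse-field Ising model on the same graph at zero or low enough temperature. The energy scales decrease geometrically with depth, and for bounded weight norms the error does not depend on the width. We then prove that classical machines need more spins at every temperature. Not counting inputs, almost every Boolean function of $n$ bits takes $\Theta(2^{n/3})$ qubits in a quantum ground state, but $\Omega(2^{n/2}/\sqrt n)$ classical spins. An explicit function takes two qubits, but $\Omega(n/\log n)$ classical spins if the output signal must be at least inverse-polynomial. Two classical spins solve the same function with an exponentially small signal, which answers Moore's question of whether positive temperature can save auxiliary spins. The separations count spins and allow arbitrary real coefficients; they are not speedups.
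\end{abstract}

\section{Introduction}

An Ising machine and a neural network are both specified by a weighted graph. It is natural to hope that a trained network could be run by copying its weights into the machine and waiting for equilibrium. Moore \cite{moore} proved that this works in two cases, once the weights of layer $\ell$ are multiplied by $\delta^{\ell-1}$ for a small $\delta$. A $\tanh$ network with one hidden layer is reproduced by the signs of thermal averages, and a network of sign neurons of any depth is reproduced by the ground state.

Neither case covers deep learning, where real-valued activations pass through many layers. Moore explains why his construction fails for such networks, and leaves their direct implementation open. He also asks whether thermal averages can ever solve a function with fewer auxiliary spins than ground states can, and remarks that impossibility results for circuits with auxiliary spins are hard to obtain. We show that a deep correspondence with one spin per neuron exists for the quantum Ising model and cannot exist for the classical one. Our lower bounds also answer the question about thermal averages.

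\subsection{Main Results}

Our first result is the deep correspondence (Theorem~\ref{thm:main}). Take a network of depth $L$ with activation $\rho(t)=t/\sqrt{1+t^2}$, form Moore's Hamiltonian, and give each spin of layer $\ell$ a transverse field of strength $\delta^{\ell-1}$, where $\delta\le 1/2$. At every inverse temperature $\beta\ge\delta^{-L}$, and in the ground state, each spin average is within $4(3\Lambda)^L\delta$ of the activation of its neuron. Here $\Lambda\ge1$ bounds the total weight at any one neuron. A second estimate controls the mean-square error of dense networks through the operator norm of the weights. Neither estimate involves the width. Networks with $\tanh$ activation take a number of qubits per neuron that depends only on $L$, $\Lambda$ and the accuracy (Corollary~\ref{cor:tanh}).

The other results compare the numbers of non-input spins needed to compute a Boolean function. All circuits may use any graph and any real coefficients, and classical circuits may use any temperature. Theorem~\ref{thm:tradeoff} gives an explicit function of $n$ bits for which every classical circuit with $d$ spins and output margin $\eta$ obeys
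\[
d\,\log_2(n/\eta)\ \ge\ n/102 .
\]
Two qubits solve this function with margin $0.99$. Two classical spins solve it with margin $\Omega(2^{-n})$, whereas a classical ground state needs $\Omega(n/\log n)$ spins. Thus one auxiliary spin at positive temperature can replace nearly linearly many at zero temperature.

Theorem~\ref{thm:capacity} separates quantum from classical circuits even when the classical margin may be arbitrarily small. Its quantum bounds are tight:
\begin{center}
\begin{tabular}{lcc}
 & quantum ground state & classical, any temperature\\ \hline
lookup in a table of $n$ bits & $\Theta(\sqrt n)$ & $\Omega(n/\log n)$\\
almost every function of $n$ bits & $\Theta(2^{n/3})$ & $\Omega(2^{n/2}/\sqrt n)$
\end{tabular}
\end{center}
In particular, some deep networks with $N$ neurons, with activation $\rho$ or $\tanh$, need $\Omega(N^2/\log N)$ classical spins. These savings have a price. They use coefficients of high precision, and a lookup circuit with $O(\sqrt n)$ qubits and constant margin must have a spectral gap of $2^{-\Omega(\sqrt n)}$ relative to its norm (Proposition~\ref{prop:cost}). At fixed depth, by contrast, the gap of our construction can be kept inverse-polynomial in the width, $\Lambda$ and the inverse error (Proposition~\ref{prop:gap}).

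\subsection{Other Work}

The closest work is \cite{moore}, from which we take the readout by averages and the factor $\delta^{\ell-1}$. Ground-state circuits with few auxiliary spins are studied in \cite{martin,geometric}. Digital logic can be built into classical spin systems at fixed temperature \cite{crosson,hayakawa}, so a network can always be run by first compiling it into logic gates. Our lower bounds apply to every such compilation into an Ising circuit.

Torrontegui and Garc\'ia-Ripoll \cite{tg} observed that a qubit in a transverse field has the sigmoid response $\rho$, and used it to build a perceptron gate. Their gates are applied in sequence and are conditioned on the $\pm1$ values of earlier qubits. Each neuron therefore responds to samples of its predecessors, and the deterministic network is recovered in a linear or saturated limit. Other proposals use repeat-until-success circuits \cite{cao}, apply the activation function to a Hamiltonian \cite{he}, or pass measurement statistics from block to block \cite{li}. Quantum Boltzmann machines \cite{amin} use the same Hamiltonians as we do, but as generative models. We know of no earlier result in which one equilibrium Ising state carries all the activations of a deep smooth network with one qubit per neuron. Separating energy scales is the old idea of Born and Oppenheimer, and it underlies perturbation gadgets \cite{kkr}, including gadgets whose strength is independent of system size \cite{bdlt}.

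Several tools in our separations come from the theory of analog networks. Squaring a number with the curvature of a sigmoid goes back to \cite{mss,ds}. Our explicit function is a binary variant of the unary squaring function for which DasGupta and Schnitger \cite{ds} proved a logarithmic lower bound on feed-forward threshold circuits. Reading many bits out of one real weight is the method of Koiran and Sontag \cite{ks}, and counting functions by sign patterns of polynomials is standard \cite{gj}. The incidence argument in Section~\ref{sec:tradeoffproof} follows work on equality oracles and semilinear graphs \cite{clv,basit,chhs}. The new steps are those that make these tools apply to equilibrium spin systems, which have loops and no order of evaluation (Lemmas~\ref{lem:replica}, \ref{lem:simplices} and \ref{lem:count}).

\section{Classical and Quantum Ising Circuits}

\subsection{Classical Circuits}

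Let $\Sigma=\{\pm1\}$. A \emph{classical Ising circuit} has $n$ clamped input spins $x\in\Sigma^n$ and $d$ \emph{free spins} $s\in\Sigma^d$. The spin $s_1$ is the output, and the other $d-1$ free spins are auxiliary. The Hamiltonian is
\begin{align}
H(x,s)=-\sum_i h_i(x)s_i-\sum_{i<j}J_{ij}s_is_j ,
\end{align}
where each $h_i$ is a real affine function of $x$. Its constant term is the \emph{bias} of spin $i$. We write $\av{\cdot}_x$ for the average under the distribution proportional to $e^{-\beta H(x,\cdot)}$, where $0<\beta<\infty$.

\begin{definition}[Solution and Margin]
The \emph{margin} of a circuit for $f:\Sigma^n\to\Sigma$ is $\eta=\min_x f(x)\av{s_1}_x$. The circuit \emph{solves} $f$ if $\eta>0$. A classical Hamiltonian \emph{solves $f$ at zero temperature} if $\eta\to1$ as $\beta\to\infty$.
\end{definition}

These are the two notions of solution in \cite{moore}, where $\eta$ is called the worst case correctness. Reading the output takes on the order of $\eta^{-2}$ independent samples.

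\subsection{Quantum Circuits}

A \emph{quantum Ising circuit} replaces the free spins by $d$ qubits, with Pauli operators $X_i,Y_i,Z_i$, and adds transverse fields $\Gamma_i>0$ that do not depend on the input:
\begin{align}
H(x)=-\sum_i\Gamma_iX_i-\sum_i h_i(x)Z_i-\sum_{i<j}J_{ij}Z_iZ_j .
\end{align}
Averages are taken in the Gibbs state $e^{-\beta H(x)}/\Tr e^{-\beta H(x)}$. The value $\beta=\infty$ denotes the ground state, which is unique by the Perron--Frobenius theorem. The margin is defined with $Z_1$ in place of $s_1$. When we say that a quantum circuit solves a function, we always refer to its ground state.

\section{Correspondence Between Quantum Circuits and Deep Networks}
\label{sec:heuristic}

A \emph{network} has neurons $i=1,\dots,N$, divided into nonempty layers $\ell(i)\in\{1,\dots,L\}$. Inputs are not counted as neurons. The pre-activations $a_i$ and activations $m_i$ are
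\begin{align}
a_i=b_i(x)+\sum_jW_{ij}m_j,\qquad m_i=\rho(a_i),\qquad \rho(t)=\frac{t}{\sqrt{1+t^2}} .
\end{align}
Here $b_i$ is affine in $x$, and $W_{ij}=0$ unless $\ell(j)<\ell(i)$. Connections that skip layers are allowed. A \emph{$\tanh$ network} is defined in the same way with $\tanh$ in place of $\rho$.

The next two paragraphs are motivation only. To keep a layer from disturbing its predecessors, we weaken layer $\ell$ by the factor $\delta^{\ell-1}$. A classical system then has two defects. The response of a spin becomes $\tanh(\beta\delta^{\ell-1}a)$, which has the right slope in only one layer. Moreover, a spin responds to the current values of its neighbors, so it computes the average of a nonlinear function where the network asks for a nonlinear function of averages.

A transverse field removes both defects. The ground state of $-\Gamma(X+aZ)$ has $\av Z=\rho(a)$ for every $\Gamma>0$, so weakening a whole layer leaves its response unchanged. The scale $\Gamma$ sets the frequency at which the qubit fluctuates instead. Earlier layers fluctuate faster by a factor of $1/\delta$, and a slow qubit feels only the average of a fast one.

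\begin{definition}[Quantum Correspondence]
For $0<\delta\le1/2$, put $\Gamma_i=\delta^{\ell(i)-1}$. The circuit corresponding to a network has one qubit for each neuron and the Hamiltonian
\begin{align}
\label{eq:H}
H_\delta(x)=-\sum_{i=1}^N\Gamma_i\Big[X_i+Z_i\Big(b_i(x)+\sum_jW_{ij}Z_j\Big)\Big].
\end{align}
\end{definition}

Deleting the operators $X_i$ gives the Hamiltonian of \cite{moore}. We measure the weights by
\begin{align}
\Lambda=\max\Big\{1,\ \max_{i,x}\Big(|b_i(x)|+\sum_j|W_{ij}|+\sum_j|W_{ji}|\Big)\Big\},\qquad \Lambda_2=\max\{1,\|W\|\},
\end{align}
where $\|\cdot\|$ always denotes the Euclidean operator norm. The first quantity suits sparse and convolutional networks. The second stays bounded, with high probability, for dense layers of width $M$ with independent centered Gaussian weights of variance $1/M$.

\section{An Example with Two Spins}
\label{sec:example}

The three kinds of circuit already behave differently on a very small network. Let $k\ge1$, $K=2^k$ and $n=6k$. Read the input as four binary integers $0\le u,v<K$ and $0\le p,q<K^2$, each of which is an affine function of the input spins. Define
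\begin{align}
\SQ_n(u,v,p,q)=\sgn\big((u+v)^2-p-q+\tfrac12\big).
\end{align}

\begin{proposition}
\label{prop:example}
The function $\SQ_n$ is solved by
\begin{enumerate}
\item a quantum circuit with two qubits and margin at least $0.99$;
\item a classical circuit with two free spins, $\beta=1$, and margin $\Omega(2^{-n})$;
\item a classical Hamiltonian with $n/3+1$ free spins, at zero temperature.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $t=u+v$.

(a) Use one hidden neuron $m=\rho(1+\epsilon t)$. Since $\rho''(1)\neq0$, we may give the output neuron the pre-activation
\[
\frac{2\big(m-\rho(1)-\rho'(1)\epsilon t\big)}{\rho''(1)\epsilon^2}-p-q+\tfrac12 .
\]
This tends to $t^2-p-q+\frac12$ as $\epsilon\to0$, so for small $\epsilon$ it has the correct sign on every input. Now apply Corollary~\ref{cor:boolean} below.

(b) Take $H=-h_1s_1-h_2s_2+s_1s_2$. Summing over $s_2$ shows that the log-odds of $s_1$ equal $2h_1-g(h_2)$, where $g(z)=\log\cosh(z+1)-\log\cosh(z-1)$. The number $\kappa=-g''(1)/2$ is positive, and $g'''$ is bounded. Set
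\[
h_2=1+\epsilon t,\qquad 2h_1=g(1)+g'(1)\epsilon t-\kappa\epsilon^2(p+q-\tfrac12).
\]
The log-odds become $\kappa\epsilon^2(t^2-p-q+\frac12)+O(\epsilon^3K^3)$. If $\epsilon$ is a small constant multiple of $K^{-3}$, they have the correct sign and magnitude at least $\kappa\epsilon^2/4=\Omega(2^{-n})$.

(c) Use variables in $\{0,1\}$, and write $t=\sum_iw_ix_i$ as a sum over the $2k$ bits of $u$ and $v$. With output $y$ and auxiliary variables $z_i$, take
\[
H=y(p+q-\tfrac12)-t\sum_iw_iz_i+C\sum_i(x_iy-2x_iz_i-2yz_i+3z_i).
\]
The $i$th penalty is zero if $z_i=x_iy$ and is at least $1$ otherwise. For large $C$, a ground state therefore minimizes $y(p+q-\frac12-t^2)$.
\end{proof}

In both (a) and (b), the value of $t^2$ is held in a tiny shift of the auxiliary spin's average. The quantum output amplifies that shift to nearly full size. Section~\ref{sec:tradeoff} shows that no small classical circuit can do the same.

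\section{Deep Perceptrons are Quantum Ising Circuits}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Consider a network with activation $\rho$, depth $L$ and $N$ neurons. Let $0<\delta\le1/2$ and $\delta^{-L}\le\beta\le\infty$. Then for every input $x$, the averages for $H_\delta(x)$ satisfy both of the following.
\begin{enumerate}
\item For every neuron $i$, $\ |\av{Z_i}-m_i|\le4(3\Lambda)^{\ell(i)}\delta$.
\item $\Big(\frac1N\sum_i(\av{Z_i}-m_i)^2\Big)^{1/2}\le20\,\Lambda_2\,\delta^{1/2^{L}}$.
\end{enumerate}
\end{theorem}

Direct perturbation theory would require $\delta$ to shrink as the layers widen, because the norm of the perturbation grows with the width. We use two local properties of equilibrium instead: resetting qubits cannot lower the free energy, and averages do not change in time. The first shows that a qubit is rarely excited. The second shows that its fluctuations are nearly uncorrelated with later layers.

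\subsection{Technical Lemmas}

Fix $x$, $\delta$ and $\beta$ as in the theorem, and write $H=H_\delta(x)$. Let $r_i=\sqrt{1+a_i^2}\ge1$, and let $P_i$ be the projection onto the excited state of $-(X_i+a_iZ_i)$. Thus
\begin{align}
\label{eq:P}
-(X_i+a_iZ_i)=r_i(2P_i-1).
\end{align}
Define the fluctuation of a qubit, its incoming noise, and its backflow by
\[
\xi_i=Z_i-m_i,\qquad F_i=\sum_jW_{ij}\xi_j,\qquad B_i=\sum_k\frac{\Gamma_k}{\Gamma_i}W_{ki}Z_k .
\]
Then $\|\xi_i\|\le2$ and $\|B_i\|\le\Lambda\delta$. Both $F_i$ and $B_i$ act trivially on the whole layer of $i$. The terms of $H$ that act on qubit $i$ sum to
\begin{align}
\label{eq:local}
-\Gamma_i\big[X_i+a_iZ_i+Z_i(F_i+B_i)\big].
\end{align}
Finally, $Z_i$ has average $m_i$ in the one-qubit pure state $1-P_i$, so
\begin{align}
\label{eq:zero}
(1-P_i)\,\xi_i\,(1-P_i)=0 .
\end{align}

\begin{lemma}[Resetting Qubits]
\label{lem:reset}
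If $A$ is a set of neurons in a single layer, then
\[
2\sum_{i\in A}\av{P_i}\le\sum_{i\in A}\av{\xi_i(F_i+B_i)}+\delta|A| .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the transverse field of the layer. No term of $H$ acts on two of its qubits. By \eqref{eq:P} and \eqref{eq:local},
\[
H=\Gamma\sum_{i\in A}\big[2r_iP_i-\xi_i(F_i+B_i)\big]+H',
\]
where $H'$ acts trivially on $A$. Let $\omega$ be the equilibrium state, and let $\omega'=(\Tr_A\omega)\otimes\bigotimes_{i\in A}(1-P_i)$. The operator $H'$ has the same average in both states. By \eqref{eq:zero}, every bracket has average zero in $\omega'$.

Subadditivity of the von Neumann entropy gives $S(\omega)-S(\omega')\le|A|\log2$. Since $\omega$ minimizes the free energy $\Tr(H\omega)-S(\omega)/\beta$,
\[
\Gamma\sum_{i\in A}\av{2r_iP_i-\xi_i(F_i+B_i)}=\Tr\big(H(\omega-\omega')\big)\le\frac{|A|\log2}{\beta}\le\delta\Gamma|A| .
\]
The last step uses $1/\beta\le\delta^L\le\delta\Gamma$, and the argument includes $\beta=\infty$. Now use $r_i\ge1$.
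\end{proof}

A \emph{chain above layer $\ell$} is a tensor product of one-qubit operators of norm at most $1$, with at most one non-identity factor in each layer after $\ell$ and none in the other layers. The identity is a chain above every layer.

\begin{lemma}[Fast Fluctuations Average Out]
\label{lem:fast}
If $O$ is a chain above layer $\ell(i)$, then
\[
|\av{O\xi_i}|\le2\av{P_i}+|\av{OX_iF_i}|+5\Lambda\delta .
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:P} and $a_i=r_im_i$ give $Z_i-a_iX_i=r_i^2(\xi_i+2m_iP_i)$. By \eqref{eq:local} and the Pauli commutation relations,
\[
\mathrm i[H,Y_i]=2\Gamma_i\big[Z_i-a_iX_i-X_i(F_i+B_i)\big].
\]
The equilibrium state commutes with $H$, so $0=\av{[H,OY_i]}=\av{[H,O]Y_i}+\av{O[H,Y_i]}$. Combining these identities,
\begin{align}
\label{eq:stationary}
r_i^2\av{O(\xi_i+2m_iP_i)}=\av{OX_iF_i}+\av{OX_iB_i}-\frac{\mathrm i}{2\Gamma_i}\av{[H,O]Y_i}.
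\end{align}
The terms of $H$ acting on a qubit $k$ have total norm at most $(1+\Lambda)\Gamma_k\le2\Lambda\Gamma_k$. Since $O$ acts on at most one qubit in each later layer,
\[
\|[H,O]\|\le4\Lambda\Gamma_i(\delta+\delta^2+\cdots)\le8\Lambda\delta\,\Gamma_i .
\]
Hence the last two terms of \eqref{eq:stationary} have total modulus at most $5\Lambda\delta$. Also $O$ commutes with $P_i$, so $|\av{OP_i}|=|\av{P_iOP_i}|\le\av{P_i}$. The claim follows from $r_i\ge1$ and $|m_i|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Let $e_\ell$ be the supremum of $|\av{O\xi_j}|$ over all neurons $j$ with $\ell(j)\le\ell$ and all chains $O$ above layer $\ell(j)$. Put $e_0=0$.

Take $i$ with $\ell(i)\le\ell$ and a chain $O$ above layer $\ell(i)$. If $W_{ij}\ne0$, then $\ell(j)\le\ell-1$, and both $OX_i$ and $\xi_i/2$ are chains above layer $\ell(j)$. Therefore
\[
|\av{OX_iF_i}|\le\Lambda e_{\ell-1},\qquad|\av{\xi_iF_i}|\le2\Lambda e_{\ell-1}.
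\]
Lemma~\ref{lem:reset} with $A=\{i\}$ gives $2\av{P_i}\le2\Lambda e_{\ell-1}+3\Lambda\delta$. Lemma~\ref{lem:fast} then gives
\[
e_\ell\le3\Lambda e_{\ell-1}+8\Lambda\delta .
\]
It follows that $e_\ell+4\delta\le3\Lambda(e_{\ell-1}+4\delta)$, and so $e_\ell\le4(3\Lambda)^\ell\delta$. Taking $O$ to be the identity proves (a).

(b) Put $\pi_\ell=\frac1N\sum_{\ell(i)\le\ell}\av{P_i}$ and $\pi_0=0$. Apply Lemma~\ref{lem:reset} to each of the first $\ell$ layers and add:
\begin{align}
\label{eq:dense}
2N\pi_\ell\le\sum_{\ell(i)\le\ell}\av{\xi_iF_i}+\sum_{\ell(i)\le\ell}\av{\xi_iB_i}+\delta N .
\end{align}

We first bound the backflow. Let $W^{[t]}$ retain the entries $W_{ki}$ with $\ell(k)-\ell(i)=t$. It is a direct sum of submatrices of $W$, so $\|W^{[t]}\|\le\Lambda_2$. The matrix with entries $(\Gamma_k/\Gamma_i)W_{ki}$ equals $\sum_{t\ge1}\delta^tW^{[t]}$ and has norm at most $2\delta\Lambda_2$. All the operators $Z_k$ and $\xi_i$ are diagonal, and in each basis state their values form vectors of length at most $\sqrt N$ and $2\sqrt N$. The second sum in \eqref{eq:dense} is therefore at most $4\delta\Lambda_2N$.

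For the first sum, use the positive semidefinite inner product $(U,V)=\av{U^\dagger V}$ on operators, with seminorm $|\cdot|_\omega$. By \eqref{eq:zero},
\[
\xi_j=U_j^\dagger+V_j,\qquad U_j=\xi_jP_j,\qquad V_j=(1-P_j)\xi_jP_j .
\]
Both $|U_j|_\omega$ and $|V_j|_\omega$ are at most $2\av{P_j}^{1/2}$, and $|\xi_i|_\omega\le2$. For $i\ne j$ we have $\av{\xi_i\xi_j}=(U_j,\xi_i)+(\xi_i,V_j)$. For any such inner product,
\[
\Big|\sum_{i,j}W_{ij}(v_i,w_j)\Big|\le\|W\|\Big(\sum_i|v_i|_\omega^2\Big)^{1/2}\Big(\sum_j|w_j|_\omega^2\Big)^{1/2}.
\]
Only neurons $j$ with $\ell(j)\le\ell-1$ occur in the first sum of \eqref{eq:dense}, so that sum is at most $8\Lambda_2N\sqrt{\pi_{\ell-1}}$. We obtain
\[
\pi_\ell\le4\Lambda_2\sqrt{\pi_{\ell-1}}+\tfrac52\Lambda_2\delta ,
\]
and induction gives $\pi_\ell\le25\Lambda_2^2\,\delta^{1/2^{\ell-1}}$. Finally, $|\av{\xi_i}|\le|U_i|_\omega+|V_i|_\omega\le4\av{P_i}^{1/2}$. The left side of (b) is thus at most $4\sqrt{\pi_L}$.
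\end{proof}

\begin{corollary}[Boolean Functions]
\label{cor:boolean}
Suppose a network with activation $\rho$ and $N$ neurons has a neuron $i$ with $f(x)a_i>0$ for all $x$. Then a quantum circuit with $N$ qubits solves $f$ with margin at least $0.99$.
\end{corollary}

\begin{proof}
Scale up $b_i$ and the weights into $i$ until $f(x)m_i\ge0.995$ for all $x$. Take qubit $i$ as the output, and apply Theorem~\ref{thm:main}(a) with small $\delta$.
\end{proof}

\begin{corollary}[$\tanh$ Networks]
\label{cor:tanh}
Given $L$, $\Lambda_0\ge1$ and $\epsilon>0$, there are $k$, $\delta$ and $c_1,\dots,c_k$ with the following property. Every $\tanh$ network of depth $L$ with $\Lambda\le\Lambda_0$, of any width, has a circuit of the form \eqref{eq:H} with $k$ qubits $(i,1),\dots,(i,k)$ per neuron such that $|\sum_tc_t\av{Z_{(i,t)}}-m_i|\le\epsilon$ for all $i$, all $x$ and all $\beta\ge\delta^{-L}$.
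\end{corollary}

\begin{proof}
Linear combinations of the functions $z\mapsto\rho(\alpha z+\gamma)$ are uniformly dense in the continuous functions on a compact interval \cite{cybenko}. Choose $g(z)=\sum_{t\le k}c_t\rho(\alpha_tz+\gamma_t)$ within $\min\{1,\epsilon/(2L\Lambda_0^L)\}$ of $\tanh$ on $[-2\Lambda_0,2\Lambda_0]$, and replace $\tanh$ by $g$. By induction on the layers, all pre-activations stay in this interval, and all activations change by at most $\epsilon/2$. The result is a network with activation $\rho$, depth $L$ and $k$ neurons per original neuron. Its value of $\Lambda$ is bounded in terms of $\Lambda_0$ and $g$ alone. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\section{Classical Circuits Pay in Spins or in Margin}
\label{sec:tradeoff}

\begin{theorem}
\label{thm:tradeoff}
If a classical Ising circuit with $d$ free spins solves $\SQ_n$ with margin $\eta$, at any temperature and with any real coefficients, then
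\[
d\,\log_2(n/\eta)\ge n/102 .
\]
In particular, solving $\SQ_n$ at zero temperature requires $d\ge n/(102\log_2n)$.
\end{theorem}

Together with Proposition~\ref{prop:example}(b), this answers the question in \cite[Section 2.3]{moore}: for large $n$, the function $\SQ_n$ is solvable with one auxiliary spin at positive temperature, but not with any fixed number at zero temperature. Proposition~\ref{prop:example} also shows that the theorem is close to optimal at both extremes. For fixed $d\ge2$ the best margin is $2^{-\Theta(n)}$, and at zero temperature the bound is tight up to a factor $O(\log n)$.

The proof first turns a thermal average into a maximization over a small integer grid. A volume argument then cuts the decision regions into few simplices. Finally, we show that few simplices cannot pick out all the integer points on a parabola.

\subsection{Technical Lemmas}

\begin{lemma}[From Averages to Maximizers]
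\label{lem:replica}
Suppose a classical circuit with $d$ free spins solves $f$ with margin $\eta$. Put $R=\lceil4d^2/\eta^4\rceil$, $G=\{0,\dots,R\}^d$ and $z(x)=2\beta h(x)\in\R^d$. There is a function $c:G\to\R$ such that, for every $x$, every maximizer $t\in G$ of $z(x)\cdot t+c(t)$ satisfies $f(x)(2t_1-R)>0$.
\end{lemma}

\begin{proof}
Draw $R$ independent equilibrium samples, and let $T_i$ count those with $s_i=+1$. The probability that $T=t$ is proportional to $\exp(z(x)\cdot t+c(t))$, where $c(t)$ is finite and independent of $x$. A maximizer is thus a most likely value of $T$, and has probability at least $(R+1)^{-d}$.

By Hoeffding's inequality, the event $f(x)(2T_1-R)\le0$ has probability at most $e^{-R\eta^2/2}$. This is less than $(R+1)^{-d}$, because $d\log(R+1)<d\sqrt R\le R\eta^2/2$. The event therefore contains no maximizer.
\end{proof}

\begin{lemma}[Few Simplices]
\label{lem:simplices}
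Let $G=\{0,\dots,R\}^d$, let $c:G\to\R$, and let $\mathcal Z\subset\R^d$ be finite. Then $\mathcal Z$ can be covered by at most
\[
D=(d+1)!\,d!\,(R+2)^d
\]
closed $d$-simplices, each labelled by a point of $G$, so that whenever $z\in\mathcal Z$ lies in a simplex, its label maximizes $z\cdot t+c(t)$ over $t\in G$.
\end{lemma}

\begin{proof}
Extend $c$ to $G'=\{-1,\dots,R+1\}^d$, with values so negative that no new point is a maximizer at any $z\in\mathcal Z$. Next, perturb $c$ so that no $d+2$ of the functions $z\mapsto z\cdot t+c(t)$ agree at any point of $\R^d$. This holds for generic $c$: any $d+2$ points $t$ have an affine dependence with coefficients $\lambda_t$, and agreement would force $\sum\lambda_tc(t)=0$. A small enough perturbation creates no new maximizers on $\mathcal Z$, so it suffices to treat the perturbed $c$.

For $t\in G$, let $C_t$ be the polyhedron of points $z$ at which $t$ is a maximizer over $G'$. These polyhedra cover $\mathcal Z$. They are bounded, as comparison of $t$ with its $2d$ grid neighbors shows. At a vertex $z$ of $C_t$, the active constraints have normals that span $\R^d$, and by genericity there are exactly $d$ of them. Hence each nonempty $C_t$ is a simple $d$-polytope. Moreover, the $d+1$ maximizers at $z$ span a $d$-simplex $\Delta_z\subset[-1,R+1]^d$ with integer vertices, whose volume is at least $1/d!$.

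If $t$ is a maximizer at $z$ and $t'$ is a maximizer at $z'$, then $(z-z')\cdot(t-t')\ge0$. For distinct vertices $z$ and $z'$, a hyperplane therefore separates the interiors of $\Delta_z$ and $\Delta_{z'}$. Comparing volumes, the polytopes $C_t$ have at most $d!\,(R+2)^d$ distinct vertices in total.

Now subdivide each $C_t$ barycentrically, and label its pieces by $t$. There is one $d$-simplex for each complete flag of faces. Each vertex belongs to at most $d+1$ of the polytopes, and to $d!$ flags in each of them, because they are simple. This gives at most $D$ simplices.
\end{proof}

For finite sets $\mathcal A$ and $\mathcal B$, an \emph{equality relation} is a set of the form $\{(a,b)\in\mathcal A\times\mathcal B:\varphi(a)=\psi(b)\}$, where $\varphi$ and $\psi$ are arbitrary maps into a common set. An intersection of equality relations is again an equality relation.

\begin{lemma}[Comparisons from Equalities]
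\label{lem:equality}
If $|\mathcal A|,|\mathcal B|\le2^w$, then for any real functions $\alpha$ and $\gamma$, the set $\{(a,b):\alpha(a)\ge\gamma(b)\}$ is a union of at most $w+2$ equality relations.
\end{lemma}

\begin{proof}
Replace each value of $\alpha$ or $\gamma$ by its rank among all their distinct values, written with $w+1$ bits. The inequality holds if and only if the ranks are equal or, for some position $j$, they agree before $j$ and have bits $1$ and $0$ respectively at $j$. Each of these $w+2$ conditions is an equality relation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
\label{sec:tradeoffproof}

\begin{proof}
Recall that $n=6k$ and $K=2^k$. We may assume $d\le n$. Let $\mathcal A$ be the set of pairs $(u,p)$ and $\mathcal B$ the set of pairs $(v,q)$, so that $|\mathcal A|=|\mathcal B|=K^3$. Apply Lemma~\ref{lem:replica}, and then Lemma~\ref{lem:simplices} with $\mathcal Z=\{z(x):x\in\Sigma^n\}$. The function $\SQ_n$ is constant on the preimage under $z$ of each simplex.

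Since $z$ is affine, it is the sum of a function of $(u,p)$ and a function of $(v,q)$. A simplex is an intersection of $d+1$ closed half-spaces. By Lemma~\ref{lem:equality}, its preimage is a union of at most $(3k+2)^{d+1}\le n^{d+1}$ equality relations. Each of the two level sets of $\SQ_n$ is therefore a union of at most $E=Dn^{d+1}$ equality relations.

Consider the set
\[
\mathcal I=\big\{((u,p),(v,q)):\ q\le K^2-2,\ (u+v)^2=p+q\big\}.
\]
For $q\le K^2-2$, membership means that $\SQ_n(u,v,p,q)=1$ and $\SQ_n(u,v,p,q+1)=-1$. Hence $\mathcal I$ is a union of at most $E^2$ equality relations.

The set $\mathcal I$ contains no $2\times2$ rectangle. Indeed, suppose $(u,p)$ and $(u',p')$ are both related to $(v,q)$ and $(v',q')$. The alternating sum of the four equations gives $(u-u')(v-v')=0$. If $u=u'$ then $p=p'$, and if $v=v'$ then $q=q'$. An equality relation is a union of rectangles that share no rows or columns. If it lies inside $\mathcal I$, each of these rectangles has a single row or a single column, so the relation has at most $|\mathcal A|+|\mathcal B|=2K^3$ elements.

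On the other hand, each $0\le t<K$ gives $t+1$ choices of $(u,v)$ with sum $t$, and $t^2+1$ admissible choices of $(p,q)$ with sum $t^2$. Thus
\[
2K^3E^2\ge|\mathcal I|\ge\sum_{t<K}t^3\ge K^4/16,
\]
that is, $K\le32E^2$. Since $R+2\le7n^2/\eta^4$,
\[
E\le(2n)^d\,n^d\,(7n^2/\eta^4)^d\,n^{2d}=(14n^6/\eta^4)^d .
\]
As $32\cdot14^2\le6^5\le n^5$, we conclude that $2^{n/6}=K\le(n/\eta)^{17d}$. This is the stated inequality. The zero-temperature bound follows by letting $\beta\to\infty$, so that $\eta\to1$.
\end{proof}

\section{Deep Perceptrons Need Not Be Small Classical Circuits}
\label{sec:capacity}

A classical circuit can escape Theorem~\ref{thm:tradeoff} by accepting a tiny margin. For deep networks even that does not help. Let $q\ge2$ be a power of two. The function $\LK_q$ takes as input a table $(x_{ij})\in\Sigma^{q\times q}$ and two indices $I,J\in\{1,\dots,q\}$ written in binary, and returns $x_{IJ}$.

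\begin{theorem}
\label{thm:capacity}
In the following lower bounds, the coefficients are arbitrary real numbers and the margin is any positive number. Classical circuits may have any temperature, and quantum circuits are in their ground state.
\begin{enumerate}
\item A quantum circuit with $4q+1$ qubits solves $\LK_q$ with margin at least $0.99$. Every quantum circuit that solves it has $\Omega(q)$ qubits, and every classical circuit that solves it has $\Omega(q^2/\log q)$ free spins.
\item Every $f:\Sigma^n\to\Sigma$ is solved with margin at least $0.99$ by a quantum circuit with $5\cdot2^{\lceil n/3\rceil}$ qubits. All but a fraction $o(1)$ of these functions require $\Omega(2^{n/3})$ qubits, and require $\Omega(2^{n/2}/\sqrt n)$ free spins classically.
\end{enumerate}
\end{theorem}

The lower bounds come from counting. We use Milnor's theorem \cite{milnor} that the zero set in $\R^k$ of a polynomial of degree at most $D$ has at most $D(2D-1)^{k-1}$ connected components. If $F$ is a polynomial of degree at most $D$ in $P$ variables, then $\{F\ne0\}$ is homeomorphic to $\{(\theta,\tau):\tau F(\theta)=1\}$. It therefore has at most $(2D+2)^{P+1}$ components.

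\begin{lemma}[Capacity]
\label{lem:count}
Consider circuits with $n$ inputs and $d$ free spins. Let $P$ of the coefficients vary, including all $d$ biases, and fix the others. The number of functions solved is at most
\[
(2^{n+1}P+2)^{P+1}\quad\text{for classical circuits at $\beta=1$},\qquad(2^{n+1}4^d+2)^{P+1}\quad\text{for quantum circuits}.
\]
\end{lemma}

\begin{proof}
Let $\theta\in\R^P$ be the varying coefficients. In the classical case, $\av{s_1}_x$ has the sign of
\[
F_x=e^{\theta_1+\dots+\theta_P}\sum_ss_1e^{-H(x,s)} .
\]
Each $\theta_k$ enters $H$ with a factor $\pm1$, so $F_x$ is a polynomial of degree at most $P$ in the variables $e^{2\theta_k}$. The product $F=\prod_xF_x$ is nonzero at every solution. On each component of $\{F\ne0\}$, all the factors have constant sign. This gives the first bound.

In the quantum case, let $\lambda_1,\dots,\lambda_{2^d}$ be the eigenvalues of $H(x)$, with orthonormal eigenvectors $\psi_j$. Define
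\[
\chi(\lambda)=\Tr\big(Z_1\operatorname{adj}(\lambda-H(x))\big)=\sum_j\av{\psi_j|Z_1|\psi_j}\prod_{l\ne j}(\lambda-\lambda_l),\qquad F_x=\prod_j\chi(\lambda_j).
\]
The coefficients of $\chi$ are polynomials in $\theta$, and the product is symmetric in the eigenvalues, so $F_x$ is a polynomial in $\theta$. Its degree is at most $4^d$, because each eigenvalue is $O(1+|\theta|)$. It is nonzero exactly when the spectrum is simple and $Z_1$ has nonzero average in every eigenvector. This happens when the biases are a large multiple of $(1,2,4,\dots,2^{d-1})$. Hence $F=\prod_xF_x$ is not identically zero, and $\{F\ne0\}$ is dense.

Having a simple ground state with a prescribed nonzero sign of $\av{Z_1}$ is an open condition on $\theta$. Every function that is solved is therefore solved at a point of $\{F\ne0\}$. On each component of this set, every ground-state average $\av{Z_1}_x$ is continuous and nonzero. Each component thus accounts for at most one function.
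\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
For the upper bounds we build networks, following the digit extraction of \cite{ks}, and apply Corollary~\ref{cor:boolean}. All limits are as $\epsilon\to0$.

Encode row $i$ of the table by $t_i=\sum_j2^{-j}x_{ij}$. The quantities $t_i$, $I$ and $J$ are affine in the input. A layer of $2q$ neurons provides
\[
T=\frac1\epsilon\sum_{i=1}^q\Big[\rho\Big(\epsilon t_i+\frac{I-i}\epsilon\Big)-\rho\Big(\frac{I-i}\epsilon\Big)\Big].
\]
Since $\rho'(0)=1$ and $\rho'(\pm\infty)=0$, the mean value theorem gives $T\to t_I$. Add $2q$ more neurons,
\[
y_j=\rho\Big(\epsilon^{-1}\Big(T-\sum_{l<j}2^{-l}y_l\Big)\Big),\qquad y'_j=\rho\big(\epsilon^{-1}(y_j+2(J-j))\big),\qquad 1\le j\le q.
\]
The sum $\sum_{l\ge j}2^{-l}x_{Il}$ is nonzero and has the sign of $x_{Ij}$, so $y_j\to x_{Ij}$ by induction on $j$. Then $y'_j$ tends to $1$ for $j<J$, to $x_{IJ}$ for $j=J$, and to $-1$ for $j>J$. Give the output neuron the pre-activation $\sum_jy'_j-(2J-1-q)$, which tends to $x_{IJ}$. There are finitely many inputs, so one small $\epsilon$ works for all of them. The network has $4q+1$ neurons.

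For an arbitrary $f$, put $q=2^{\lceil n/3\rceil}$ and read the input as three indices $(I',I,J)$, padding it with constant bits if necessary. Now $t_i=\sum_j2^{-j}f(I',i,j)$ is a function of $I'$ alone. It is therefore an affine combination of the $q-1$ steps $\sgn(I'-l-\frac12)$, $1\le l<q$. Replace these steps by neurons $\rho((I'-l-\frac12)/\epsilon)$. The resulting approximations converge to the $t_i$, so the mean value theorem still gives $T\to t_I$. The rest of the network is unchanged, and there are $5q$ neurons in total.

For the lower bounds, absorb $\beta$ into the classical coefficients. In a circuit for $\LK_q$, fixing the table leaves a circuit on the $2\log_2q$ index bits, and changing the table changes only its $d$ biases. All $2^{q^2}$ functions of the index bits arise in this way. Lemma~\ref{lem:count} with $P=d$ gives
\[
q^2\le(d+1)\log_2(2q^2d+2)\qquad\text{or}\qquad q^2\le(d+1)\log_2(2q^24^d+2)
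\]
in the classical and quantum cases respectively. This proves (a).

For (b), let all $P\le d(n+d+2)$ coefficients vary. Smaller circuits are included, since we may add uncoupled spins. For $n\le d\le2^n$, Lemma~\ref{lem:count} allows $2^{O(nd^2)}$ functions classically and $2^{O(d^3)}$ in the quantum case. Take $d=\lfloor c\,2^{n/2}/\sqrt n\rfloor$ and $d=\lfloor c\,2^{n/3}\rfloor$ respectively, with $c>0$ a small constant. Then at most $2^{2^{n-1}}$ of the $2^{2^n}$ functions are solved.
\end{proof}

The lookup network uses only that $\rho$ is smooth with $\rho(\pm\infty)=\pm1$, $\rho'(0)=1$ and $\rho'(\pm\infty)=0$. The same holds for $\tanh$. There are therefore deep $\tanh$ networks with $N$ neurons whose output signs require $\Omega(N^2/\log N)$ classical spins. No choice of graph, couplings or temperature extends the correspondence of \cite{moore} to all deep $\tanh$ networks with a bounded number of spins per neuron.

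\section{Practical Concerns: Annealing and Precision}
\label{sec:practical}

Theorem~\ref{thm:main} describes equilibrium. The time that an annealer needs to reach the ground state is governed by the spectral gap, which we can bound if $\delta$ is allowed to depend on the width.

\begin{proposition}[Spectral Gap]
\label{prop:gap}
If every layer has at most $M$ neurons and $\delta\le1/(8\Lambda^2M^2)$, then $H_\delta(x)$ has spectral gap at least $\delta^{L-1}$.
\end{proposition}

\begin{proof}
Let $H_\ell$ be the Hamiltonian \eqref{eq:H} of the first $\ell$ layers. The gap of $H_1$ is at least $2$. Suppose $H_\ell$ has ground energy $E$, ground state $\psi$, and gap at least $\delta^{\ell-1}$. Write $H_{\ell+1}=H_\ell+\delta^\ell V$, where $\|V\|\le C=2\Lambda M$. Let $\Pi=|\psi\rangle\langle\psi|\otimes1$ and $Q=1-\Pi$.

On the range of $\Pi$, the operator $\Pi V\Pi$ is a sum of one-qubit terms $-(X_i+\tilde a_iZ_i)$ with real $\tilde a_i$. Its two lowest eigenvalues thus satisfy $v_0\le-1$ and $v_1\ge v_0+2$. Since $\Pi VQ+QV\Pi\ge-\Pi-C^2Q$,
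\[
\delta^{-\ell}(H_{\ell+1}-E)\ge\delta^{-1}Q+V\ge(\Pi V\Pi-\Pi)+(\delta^{-1}-C-C^2)Q .
\]
The last coefficient is nonnegative. By the min-max principle, the second eigenvalue of the left side is at least $\min\{v_1-1,0\}\ge v_0+1$. Testing on the range of $\Pi$ shows that its first eigenvalue is at most $v_0$. Hence $H_{\ell+1}$ has gap at least $\delta^\ell$.
\end{proof}

Multiplying $W$ and $b$ by $\tau\in[0,1]$ gives another network and does not increase $\Lambda$. The gap bound therefore holds along the whole annealing path that starts from the transverse fields alone. By the adiabatic theorem \cite{jrs}, a network of fixed depth can be run to accuracy $\epsilon$ in time polynomial in $M$, $\Lambda$ and $1/\epsilon$. The hardware must allow a different transverse field in each layer.

The lookup network has depth of order $q$, so this guarantee is very weak for it. Some loss of this kind is unavoidable.

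\begin{proposition}[The Price of Saving Qubits]
\label{prop:cost}
Suppose a quantum circuit with $d$ qubits solves $\LK_q$ with margin $\eta$, and that every $H(x)$ has norm at most $1$ and gap at least $\gamma$. Then $(1+4/(\gamma\eta))^d\ge2^{q^2}$. In particular, $d=O(q)$ forces $\gamma\eta\le2^{-\Omega(q)}$.
\end{proposition}

\begin{proof}
Associate to each table the vector $h\in\R^d$ of longitudinal fields at the indices $(1,1)$. Comparing the diagonal entries of $H$ at $s$ and $-s$ shows that $\|h\|_1\le1$. Two different tables give opposite outputs at some pair of indices. There, their Hamiltonians are $H$ and $H+V$ with $\|V\|=\|h-h'\|_1$.

Let $\phi$ be the angle between the two ground states $\psi$ and $\psi'$. Their density matrices differ by $2\sin\phi$ in trace norm, so $\sin\phi\ge\eta$. Also
\[
\gamma\sin^2\phi\le\av H_{\psi'}-\av H_\psi\le\av V_\psi-\av V_{\psi'}\le2\|V\|\sin\phi .
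\]
Thus the $2^{q^2}$ vectors $h$ lie in the unit ball of $\ell^1$ at mutual distances at least $\gamma\eta/2$. Comparing volumes gives the bound.
\end{proof}

\section{Conclusions}

A spin average is a real number, and the three kinds of circuit differ in what they can do with such numbers. A nondegenerate classical ground state holds only bits. A thermal state holds real numbers, which is why one auxiliary spin can do the work of $\Omega(n/\log n)$. By Theorem~\ref{thm:tradeoff}, however, a few classical spins cannot amplify those numbers at will. A quantum ground state can pass them through any number of layers, with one qubit per neuron.

Three questions remain open. We do not know whether $\SQ_n$ needs $\Omega(n)$ spins at zero temperature. We do not know whether the exponent $1/2^L$ in Theorem~\ref{thm:main}(b) can be replaced by a constant, which would matter for deep dense networks. Finally, our separations use high precision, and it would be useful to know how many spins a transverse field can save on a device whose dynamic range is fixed.

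\begin{thebibliography}{99}
\small
\bibitem{amin} M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy and R. Melko. Quantum Boltzmann machine. \emph{Phys. Rev. X} 8 (2018), 021050.
\bibitem{basit} A. Basit, A. Chernikov, S. Starchenko, T. Tao and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. \emph{Forum Math. Sigma} 9 (2021).
\bibitem{bdlt} S. Bravyi, D. P. DiVincenzo, D. Loss and B. M. Terhal. Quantum simulation of many-body Hamiltonians using perturbation theory with bounded-strength interactions. \emph{Phys. Rev. Lett.} 101 (2008), 070503.
\bibitem{cao} Y. Cao, G. G. Guerreschi and A. Aspuru-Guzik. Quantum neuron: an elementary building block for machine learning on quantum computers. arXiv:1711.11240.
\bibitem{clv} A. Chattopadhyay, S. Lovett and M. Vinyals. Equality alone does not simulate randomness. \emph{Computational Complexity Conference}, 2019.
\bibitem{chhs} T.-M. Cheung, H. Hatami, K. Hosseini and M. Shirley. Separation of the factorization norm and randomized communication complexity. \emph{Computational Complexity Conference}, 2023.
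\bibitem{crosson} E. Crosson, D. Bacon and K. R. Brown. Making classical ground state spin computing fault-tolerant. arXiv:1006.4388.
\bibitem{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2 (1989).
\bibitem{ds} B. DasGupta and G. Schnitger. Analog versus discrete neural networks. \emph{Neural Computation} 8 (1996).
\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18 (1995).
\bibitem{hayakawa} R. Hayakawa. Postselection in thermal correlations: the sign of spin influence in the Ising model at fixed temperature. arXiv:2612.31234.
\bibitem{he} A. He, N. Liu and M. M. Wilde. Canonical quantization of neurons. arXiv:2607.05000.
\bibitem{jrs} S. Jansen, M.-B. Ruskai and R. Seiler. Bounds for the adiabatic approximation with applications to quantum computation. \emph{J. Math. Phys.} 48 (2007), 102111.
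\bibitem{kkr} J. Kempe, A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. \emph{SIAM J. Comput.} 35 (2006).
\bibitem{ks} P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. \emph{J. Comput. System Sci.} 54 (1997).
\bibitem{li} J. Li. Exact realization of deep ReLU computation in a microscopic statistical-mechanical system. arXiv:2609.22965.
\bibitem{mss} W. Maass, G. Schnitger and E. D. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. \emph{FOCS}, 1991.
\bibitem{martin} I. K. Martin, A. G. Moore et al. Design of general purpose minimal-auxiliary Ising machines. \emph{IEEE International Conference on Rebooting Computing}, 2023.
\bibitem{milnor} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15 (1964).
\bibitem{moore} A. G. Moore. Correspondence between Ising machines and neural networks. arXiv:2511.00746.
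\bibitem{geometric} A. Moore, Z. Richey and I. Martin. Geometric theory of Ising machines. arXiv:2507.12626.
\bibitem{tg} E. Torrontegui and J. J. Garc\'ia-Ripoll. Unitary quantum perceptron as efficient universal approximator. arXiv:1801.00934.
\end{thebibliography}

\end{document}
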